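# A two-component log-gas behind the Kardar-Parisi-Zhang equation on the half-line

Claude

*Autonomous unpublished manuscript*

## Abstract

**Krajenbrink and Le Doussal expressed the generating function of the half-line KPZ equation, with droplet initial condition and wall parameter $A>-\frac12$, as a Fredholm Pfaffian. They read it as an average over a Pfaffian point process $\{a_i\}$. We ask whether this process exists, and what its points are. We prove that it exists at every time $t>0$, for every real $A$ (the kernel being continued analytically when $A\le-\frac12$) and for the hard wall. When $A+\frac12\notin\mathbb Z$, it is the edge limit of the positive charges of an explicit two-component log-gas in which $A$ is a uniform electric field. The remaining cases are limits of these. For every real $A$, the partition function at the wall has the law of $e^{-t/12}\sum_i\eta_ie^{a_i}$, with independent exponential weights $\eta_i$. At large time, the binding transition at $A=-\frac12$ is the first of infinitely many transitions of the point process: one more point leaves the edge each time $A$ crosses a negative half-integer. These outliers are asymptotically independent and Gaussian. The next point has GOE Tracy-Widom fluctuations at the thresholds and GSE fluctuations elsewhere.**

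## 1 Introduction

The Kardar-Parisi-Zhang (KPZ) equation [1] is solved by $h=\log Z$, where the polymer partition function $Z$ obeys

$$\partial_tZ=\partial_x^2Z+\sqrt2\,\xi Z \tag{1}$$

and $\xi$ is a standard space-time white noise. On the full line, with droplet initial condition, the Laplace transform of $Z(0,t)$ is a Fredholm determinant [2]. Borodin and Gorin [3] rewrote it as an average over the Airy point process. Equivalently, $Z(0,t)$ has the law of a random series with one independent exponential weight for each Airy point; see [4].

This paper concerns (1) on $x\ge0$, with $(\partial_x-A)Z|_{x=0}=0$ and $Z(x,0)=\delta(x)$. We take the mild solution, whose mean is the Robin heat kernel, and set

$$H(t)=\log Z(0,t)+\tfrac t{12},\qquad b=A+\tfrac12 .$$

Kardar [5] predicted that the polymer binds to the wall when $b<0$. Exact formulas were first found for $A=+\infty$ [6, 10], $A=0$ [7] and $A=-\frac12$ [8, 9]. In the last case the Laplace transform is an average over the GOE edge process.

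Krajenbrink and Le Doussal [11] treated all $b>0$ by the replica method. Throughout, contours are oriented upward and each contour integral carries an unwritten factor $1/2\pi i$. Put

$$G(w)=\Gamma(2w)\frac{\Gamma(b-w)}{\Gamma(b+w)}e^{tw^3/3},\qquad \tau(w)=\Big(\cos\pi w,\ \frac{\sin\pi w}{\pi}\Big).$$

Their $2\times2$ kernel is

$$K_{ij}(r,r')=\iint_{(\delta+i\mathbb R)^2}dw\,dz\,\frac{w-z}{w+z}\,G(w)G(z)\,\tau_i(w)\tau_j(z)\,e^{-rw-r'z},\qquad 0<\delta<b. \tag{2}$$

With $\rho_n(r_1,\dots,r_n)=\operatorname{Pf}[K(r_p,r_q)]_{p,q\le n}$, their result reads, for $\varsigma>0$,

$$\mathbb E\,e^{-\varsigma e^{H(t)}}=\sum_{n\ge0}\frac{(-1)^n}{n!}\int_{\mathbb R^n}\rho_n(r)\prod_{p=1}^n\frac{\varsigma\,dr_p}{\varsigma+e^{-r_p}}. \tag{3}$$

In [10, 11] the right side is interpreted as $\mathbb E\prod_i(1+\varsigma e^{a_i})^{-1}$, for a point process with correlation functions $\rho_n$.

This interpretation is a positivity statement, and (3) does not prove it, since (3) involves only a one-parameter family of test functions. The issue is real: the analogous measures for the O'Connell-Yor and log-gamma polymers are constructed as signed measures [14, 15]. The rigorous solution of the half-line problem [12] comes from a gap probability of the free boundary Schur measure and has a different kernel. To our knowledge, no particle system with kernel (2) has been exhibited at finite $t$.

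The aim of this paper is to construct one. We introduce a gas with two kinds of charges and a manifestly positive density, integrate out one kind, and recover (2) at the edge. The construction extends to the bound phase, where it reveals further transitions. To connect it with KPZ we use two known theorems, stated in the time units of (1).

**Theorem 1.1** (Imamura, Mucciconi, Sasamoto [12, Theorem 1.3]). *Let $b>0$, $0<\delta<\min(b,\frac12)$ and $\varsigma=e^{-s}$. Then $\mathbb E\,e^{-\varsigma e^{H(t)}}=\operatorname{Pf}(J-\mathcal L)_{L^2(s,\infty)}$, where*

$$\mathcal L_{ij}(r,r')=\iint_{(\delta+i\mathbb R)^2}dw\,dz\,\frac{\sin\pi(w-z)}{\sin\pi(w+z)}\,G(w)G(z)\,w^{i-1}z^{j-1}e^{-rw-r'z}.$$

**Theorem 1.2** (Parekh [13, Theorem 1.1]). *Let $A\in\mathbb R$. Let $Z_{\rm Br}$ solve (1) with Dirichlet boundary condition and initial data $e^{B(x)-bx}$, where $B$ is an independent standard Brownian motion. Then $\lim_{x\to0}Z_{\rm Br}(x,t)/x$ has the law of $Z(0,t)$.*

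## 2 Presentation of the main results

### 2.1 The kernel for all values of $A$

The $\rho_n$ do not change when $\tau$ is multiplied by a constant matrix of determinant one, a freedom used in [11, §3.4]. Replacing $\tau(w)$ by $-\tau(w-b)$ turns $G\tau$ into $g\chi$, where

$$g(w)=\frac{\Gamma(2w)\,e^{tw^3/3}}{\Gamma(b+w)\Gamma(1-b+w)},\qquad \chi(w)=\big(\pi\cot\pi(w-b),\ 1\big).$$

For $b>0$, the poles of $g\chi_1$ in $\operatorname{Re}w>0$ and their residues are

$$w_k=b+k,\qquad g_k=\frac{(2b+k)_k}{k!}\,e^{tw_k^3/3},\qquad k\ge0,$$

where $(x)_k$ is the rising factorial. We use these formulas for every $b\in\mathbb C$. For $\delta>0$ outside $\operatorname{Re}b+\mathbb Z$, define

$$\ell_1[F]=\int_{\delta+i\mathbb R}g\chi_1F\,dw-\sum_{k:\ \operatorname{Re}w_k<\delta}g_kF(w_k),\qquad \ell_2[F]=\int_{\delta+i\mathbb R}gF\,dw,$$

$$\mathcal K_{ij}(r,r')=\ell_i^{(w)}\ell_j^{(z)}\Big[\frac{w-z}{w+z}\,e^{-rw-r'z}\Big]. \tag{4}$$

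We call the terms of the sum *atoms*. Apparent singularities at $w+z=0$ are removed by continuity, in $b$ if necessary. From now on $\rho_n=\operatorname{Pf}[\mathcal K(r_p,r_q)]$, which agrees with the earlier definition for $b>0$. The following facts are proved in Appendix A.

**Lemma 2.1.** *Fix $t>0$.*

1. *$\mathcal K$ does not depend on the lines of integration, which may be chosen separately for $w$ and $z$. It is entire in $b$ and continuous in $(b,r,r')$.*
2. *Each $b_0\in\mathbb C$ has a neighbourhood on which, for some $C$ and some $\delta\in(0,\frac12)$,*
$$|\rho_n(r)|\le C^nn^{n/2}\prod_p\min(e^{-2\delta r_p},e^{-r_p}).$$
3. *If $w_k=-\nu<0$, then $g(\nu)=0$ and $2\nu\,g_k\,g'(\nu)=1$.*

For $A=+\infty$ the kernel is (2) with $G(w)=\Gamma(2w)e^{tw^3/3}$, as in [10, 11].

### 2.2 Finite time

Place $N$ positive charges $x_p$ and $N$ negative charges $y_p$ on $(0,\infty)$. Write $\operatorname{sh}u=2\sinh\frac u2$. For $\alpha>|A|$, give them the probability density proportional to

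$$\prod_{p<q}(x_p-x_q)\operatorname{sh}(x_p-x_q)\,(y_p-y_q)\operatorname{sh}(y_p-y_q)\ \prod_{p,q}\frac{x_p-y_q}{\operatorname{sh}(x_p-y_q)}\ \prod_px_p^2y_p^2\,e^{-\alpha(x_p+y_p)-A(x_p-y_p)}. \tag{5}$$

This expression is nonnegative. We scale

$$M=2N+2,\qquad \alpha=(2M/t)^{1/3},\qquad r_p=x_p-t\alpha^2+\log4 . \tag{6}$$

**Theorem 2.2.** *For every $t>0$ and $A\in\mathbb R\cup\{+\infty\}$, there is a point process $\mathcal P_{A,t}$ on $\mathbb R$, unique in law, with correlation functions $\rho_n$. Its law is continuous in $A\in\mathbb R$. If $A$ is real and $A+\frac12\notin\mathbb Z$, then the points $\{r_p\}$ of (5)–(6) converge in distribution to $\mathcal P_{A,t}$ as $N\to\infty$.*

By symmetry, the negative charges of the same gas converge to $\mathcal P_{-A,t}$.

The process has finitely many positive points. We label its points $a_1>a_2>\cdots$, with $a_i=-\infty$ should there be fewer than $i$. Let $\eta_i$ be mean-one exponential variables, independent of each other and of the points.

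**Theorem 2.3.** *For every $t>0$ and $A\in\mathbb R$,*

$$e^{H(t)}\overset{d}{=}\sum_{i\ge1}\eta_i\,e^{a_i},\qquad\{a_i\}\sim\mathcal P_{A,t}. \tag{7}$$

*As $A\to+\infty$, $A^2e^{H(t)}$ converges in distribution to the same series formed from $\mathcal P_{\infty,t}$.*

### 2.3 Large time limit

Let $F_1$ and $F_4$ be the GOE and GSE Tracy-Widom distribution functions, normalized as in [11].

**Theorem 2.4.** *Fix $A\in\mathbb R$. Let $L$ be the number of integers $k\ge0$ with $A+\frac12+k<0$, and put $\nu_k=-(A+\frac12+k)$ for these $k$. As $t\to\infty$, the variables*

$$\frac{a_{k+1}-\nu_k^2\,t}{\sqrt{2\nu_kt}},\qquad 0\le k<L,$$

*converge jointly to independent standard Gaussians. Moreover,*

$$\lim_{t\to\infty}\mathbb P\big(a_{L+1}\le s\,t^{1/3}\big)=\begin{cases}F_1(s),&A\in\{-\frac12,-\frac32,-\frac52,\dots\},\\ F_4(s),&\text{otherwise.}\end{cases}$$

*Remark 2.5.* The gas explains the thresholds heuristically. At large separations $|\operatorname{sh}u|\approx e^{|u|/2}$. The hyperbolic factors and the $A$-term in (5) then reduce to $\exp\big(-\int(\frac12q^2+Aq)\,du\big)$, where $q(u)$ is the net charge to the right of $u$. This is a one-dimensional Coulomb gas in a background field $A$. Such a gas screens the field by expelling charges until $q$ is the integer nearest to $-A$ [21]. The proof does not use this picture.

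## 3 Pfaffian structure of the gas at finite $N$

In Sections 3 and 4, $A$ is real, $b\notin\mathbb Z$, and $N$ is large enough that $\alpha>|A|+1$.

### 3.1 Integration over the negative charges

Let $\mathcal V$ be the space of functions $x^2P(x)e^{-\alpha x}\mathbf 1_{x>0}$ with $\deg P<2N$, and let $\psi_1,\dots,\psi_{2N}$ be a basis. Put

$$\theta(u)=-\frac{e^{-Au}}{\operatorname{sh}u},\qquad \mathcal T\psi(x)=\mathrm{p.v.}\!\int\theta(x-y)\psi(y)\,dy .$$

We use the Cauchy determinant, as in Gaudin's treatment of the two-component plasma [18]. Together with the Vandermonde determinant, it shows that (5) is a constant multiple of

$$\det\big[\psi_j(y_p),\ \psi_j(x_p)\big]_{j\le2N,\ p\le N}\ \det\big[\theta(x_p-y_q)\big]_{p,q\le N}.$$

Expand the second determinant. The first one cancels the poles at $x_p=y_q$, so each of the $N!$ terms is absolutely integrable. In particular (5) can be normalized.

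By antisymmetry, the $N!$ terms have the same integral over $y$. In the diagonal term, restrict to $|x_p-y_p|>\epsilon$, use multilinearity and let $\epsilon\to0$. The density of the positive charges is found to be proportional to

$$\det\big[\mathcal T\psi_j(x_p),\ \psi_j(x_p)\big]_{j\le 2N,\ p\le N}.$$

Such a density defines a Pfaffian point process, by de Bruijn's formula [16, 17]. Precisely, let

$$\Omega(\psi,\phi)=\int(\phi\,\mathcal T\psi-\psi\,\mathcal T\phi)\,dx .$$

Suppose that $\Omega(\psi_{2k-1},\psi_{2l})=\delta_{kl}$, and that $\Omega(\psi_j,\psi_l)=0$ when $j-l$ is even. With $D_1=\mathcal T$ and $D_2=1$, the correlation kernel is then

$$\sum_{k=1}^N\big[D_i\psi_{2k-1}(x)\,D_j\psi_{2k}(x')-D_i\psi_{2k}(x)\,D_j\psi_{2k-1}(x')\big]. \tag{8}$$

### 3.2 Kernel in terms of orthogonal polynomials

The transforms $\hat\psi(w)=\int\psi(x)e^{wx}dx$ of the elements of $\mathcal V$ are the functions $p(w)/(\alpha-w)^M$ with $\deg p<2N$. For real $s$,

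$$\mathrm{p.v.}\!\int\theta(u)e^{(A+is)u}du=-i\pi\tanh\pi s=\chi_1(A+is).$$

Hence $D_i\psi(x)=\int_{A+i\mathbb R}\chi_i(w)\hat\psi(w)e^{-xw}dw$. If $\psi,\phi$ correspond to the polynomials $p,q$, then

$$\Omega(\psi,\phi)=\int_{A+i\mathbb R}\pi\cot\pi(w-b)\,\frac{p(w)q(-w)-q(w)p(-w)}{(\alpha^2-w^2)^M}\,dw .$$

This vanishes when $p$ and $q$ have the same parity. For even $p,q$, denote its value on the pair $(wp,q)$ by $\langle p,q\rangle$. The numerator is then $2w\,p(w)q(w)$.

We move the contour to $i\mathbb R$. Let $\nu_k$ run over the positive numbers of the form $|A|-\frac12-k$ with $k\ge0$. The poles crossed are the $\nu_k$ if $A>0$, and the $-\nu_k$ if $A<0$. On $i\mathbb R$ only the even part of $2\pi w\cot\pi(w-b)$ matters. By the reflection formula it equals

$$\frac{\pi w\sin2\pi w}{\sin\pi(w-b)\sin\pi(w+b)}=m(w)m(-w),\qquad m(w)=\sqrt{2\pi}\,\frac{\Gamma(b+w)\Gamma(1-b+w)}{\Gamma(w)\Gamma(w+\frac12)} .$$

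For either sign of $A$ we obtain

$$\langle p,q\rangle=\int_{\mathbb R}\frac{p(is)q(is)}{(\alpha^2+s^2)^M}\,|m(is)|^2\,\frac{ds}{2\pi}+\sum_k2\nu_k\,\frac{p(\nu_k)q(\nu_k)}{(\alpha^2-\nu_k^2)^M}. \tag{9}$$

This is a positive inner product on the real even polynomials of degree less than $2N$. Let $p_1,\dots,p_N$ be an orthonormal basis, and set

$$\kappa_N(w,z)=\frac{\sum_kp_k(w)p_k(z)}{(\alpha+w)^M(\alpha+z)^M},\qquad \Theta(w)=\Big(\frac{\alpha-w}{\alpha+w}\Big)^M,\qquad R_N(w)=\frac{4^we^{-t\alpha^2w}}{\Theta(w)} .$$

In (8) we take $\psi_{2k-1},\psi_{2k}$ corresponding to $wp_k,\ p_k$. In the variables (6) the kernel becomes

$$K^N_{ij}(r,r')=\iint_{(A+i\mathbb R)^2}dw\,dz\,(w-z)\,\kappa_N(w,z)\,R_N(w)R_N(z)\,\chi_i(w)\chi_j(z)\,e^{-rw-r'z}. \tag{10}$$

A Taylor expansion of $\log\Theta$ and the duplication formula give, respectively,

$$R_N(w)\to4^we^{tw^3/3}\quad\text{locally uniformly},\qquad g(w)=\frac{4^we^{tw^3/3}}{\sqrt2\,m(w)} . \tag{11}$$

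## 4 Edge limit of the gas and construction of the point process

### 4.1 Asymptotics of the reproducing kernel

The polynomials $p_k$ are not explicit, but a Hardy space argument of Szegő type determines the limit of $\kappa_N$. Write $\mathbb H=\{\operatorname{Re}w>0\}$. At the points $-\nu_k$ we adopt the convention

$$1/m(-\nu_k):=\nu_k^{-1}\operatorname{Res}_{w=\nu_k}m(w).$$

When $A<0$, Lemma 2.1(3) says exactly that the formula for $g$ in (11) then gives $g_k$ at $w=-\nu_k$.

**Proposition 4.1.** *Let $w,z\in\mathbb H\cup\{-\nu_k\}$, excluding the pairs $w=z=-\nu_k$. Then*

$$\kappa_N(w,z)\longrightarrow\frac1{2(w+z)\,m(w)\,m(z)},$$

*the right side being extended by continuity in the variable that lies in $\mathbb H$. For each $\delta>0$, $\kappa_N$ is bounded on these pairs, uniformly in $N$, as long as the variables in $\mathbb H$ have real part at least $\delta$.*

*Proof. Step 1: the inner product without its point masses.* Let $\kappa_N^0$ be defined like $\kappa_N$, using only the integral in (9). Put

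$$\beta(w)=\prod_k\frac{w-\nu_k}{w+\nu_k},\qquad m_0=\beta m .$$

In $\operatorname{Re}w\ge0$, the function $m$ has simple poles at the $\nu_k$, a simple zero at $0$, and no other poles or zeros. Also $m(w)\sim\sqrt{2\pi w}$ at infinity. Hence $|m_0(w)|\asymp|w|\,|1+w|^{-1/2}$ on $\mathbb H$, so $m_0$ is an outer function. On $i\mathbb R$ we have $|m_0|=|m|$.

Let $\mathsf H^2\subset L^2(i\mathbb R,ds/2\pi)$ be the Hardy space of $\mathbb H$. Let $\Pi_N$ be the orthogonal projection onto its subspace

$$V_N=\{m_0\,p/(\alpha+w)^M:\ \deg p\le M-3\}.$$

We claim that $\Pi_N\to1$ strongly on $\mathsf H^2$. For $\sigma>2$ write

$$\phi(w)=\frac1{(w+1)(w+2)(w+\sigma)}=\sum_{i=1}^3\frac{c_i}{w+\sigma_i}.$$

The functions $1/(w+\sigma)$ span a dense subspace, and $m_0/((w+1)(w+2))$ is bounded and outer. By Beurling's theorem [19], the functions $m_0\phi$ therefore span a dense subspace too. Set

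$$\Theta_1(w)=\frac{\alpha^2(\alpha-w)^{M-2}}{(\alpha+w)^M},\qquad \phi_N=\phi-\Theta_1\sum_i\frac{c_i}{\Theta_1(-\sigma_i)\,(w+\sigma_i)} .$$

For $\alpha>\sigma$, the only pole of $\phi_N$ is at $-\alpha$, with order at most $M$, and $\phi_N=O(w^{-3})$. Thus $m_0\phi_N\in V_N$. We have $|\Theta_1(is)|\le\alpha^2/(1+s^2)$ and $\Theta_1(-\sigma_i)\ge\frac14e^{t\alpha^2}$. So $\|m_0(\phi_N-\phi)\|\le C\alpha^2e^{-t\alpha^2}\to0$, which proves the claim.

The map $p(w)\mapsto p(-w)$ is the restriction to $V_N$ of the unitary involution

$$U_Nf(w)=\Theta(w)\,\frac{m_0(w)}{m_0(-w)}\,f(-w)$$

of $L^2(i\mathbb R)$. On $i\mathbb R$, the function $\Theta(w)e^{t\alpha^2w}$ has modulus one and converges pointwise. Dominated convergence and the Riemann-Lebesgue lemma show that $U_N\to0$ weakly. The projection $\frac12(1+U_N)\Pi_N$, which corresponds to the even polynomials, therefore tends weakly to $\frac12$ on $\mathsf H^2$.

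Apply this projection to $1/(\,\cdot+z)$ and evaluate at $w$. The result is $m_0(w)m_0(z)\kappa_N^0(w,z)$. Since $1/(w+\bar z)$ is the reproducing kernel of $\mathsf H^2$, we obtain for $w,z\in\mathbb H$

$$\kappa_N^0(w,z)\to\frac1{2(w+z)m_0(w)m_0(z)},\qquad |m_0(w)m_0(z)\kappa^0_N(w,z)|\le\frac1{2\sqrt{\operatorname{Re}w\operatorname{Re}z}} . \tag{12}$$

*Step 2: adding the point masses.* Put $d_k=\Theta(\nu_k)/2\nu_k$, which tends to $0$. In terms of $F=p/(\alpha+w)^M$, the mass at $\nu_k$ in (9) is $1/d_k$. Evenness of $p$ gives

$$F(-\nu_k)=F(\nu_k)/(2\nu_kd_k). \tag{13}$$

Let $D=\operatorname{diag}(d_k)$, $\Sigma=[\kappa^0_N(\nu_j,\nu_l)]$ and $\mathbf k(z)=[\kappa_N^0(\nu_j,z)]$. Uvarov's formula [20], which one checks from the reproducing property, is

$$\kappa_N(w,z)=\kappa_N^0(w,z)-\mathbf k(w)^T(D+\Sigma)^{-1}\mathbf k(z).$$

Evaluate it at $w=\nu_j$, then at $z=\nu_l$, and use (13). This gives

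$$\kappa_N(-\nu_j,z)=\frac{[(D+\Sigma)^{-1}\mathbf k(z)]_j}{2\nu_j},\qquad \kappa_N(-\nu_j,-\nu_l)=-\frac{[(D+\Sigma)^{-1}]_{jl}}{4\nu_j\nu_l}\quad(j\ne l).$$

By (12), $D+\Sigma$ converges to the invertible Cauchy matrix $\mathsf C=[1/(\nu_j+\nu_l)]$, up to nonzero diagonal factors. So all three expressions converge and satisfy the stated bound.

To identify the limits, let $\mathbf e(z)=[1/(\nu_j+z)]$. Then

$$[\mathsf C^{-1}\mathbf e(z)]_j=\frac{\beta(z)}{\beta'(\nu_j)(z-\nu_j)},\qquad [\mathsf C^{-1}]_{jl}=\frac1{(\nu_j+\nu_l)\beta'(\nu_j)\beta'(\nu_l)},$$

$$\frac1{w+z}-\mathbf e(w)^T\mathsf C^{-1}\mathbf e(z)=\frac{\beta(w)\beta(z)}{w+z}.$$

The first identity is interpolation at the $\nu_l$. The second is its residue at $z=-\nu_l$. The third is a ratio of Cauchy determinants. Substituting them, together with $m_0(\nu_j)/\beta'(\nu_j)=\operatorname{Res}_{\nu_j}m$, gives the stated limit in each case. ∎

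### 4.2 Proof of Theorem 2.2

We use the following standard fact several times.

**(P)** If the kernels of a sequence of Pfaffian point processes converge locally uniformly, then the processes converge in distribution. The limit has the limiting correlation functions, and these determine its law.

Indeed, Hadamard's inequality bounds the $n$-point functions by $C^nn^{n/2}$ on compact sets, so the method of moments applies.

If $A>0$, take $\delta=A$. If $A\le0$, take $\delta>0$ smaller than every positive $w_k$. Move both lines in (10) to $\delta+i\mathbb R$. The poles crossed are the negative $w_k=-\nu_k$, and they produce atoms with the sign appearing in $\ell_1$. Terms with $w=z=-\nu_k$ vanish because of the factor $w-z$.

Let $r,r'$ lie in a compact set. For large $N$ we may bend the lines into the wedge $\delta+e^{\pm i\pi/3}\mathbb R_+$, since all poles are real and the factor $e^{-t\alpha^2w}$ gives decay. We have

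$$(\log R_N)'(w)=\log4+\frac{t}{w^{-2}-\alpha^{-2}} .$$

Take $w=\delta+se^{i\pi/3}$ with $s\ge\delta$, so that $\arg w\in[\frac\pi6,\frac\pi3]$. The argument of $e^{i\pi/3}/(w^{-2}-\alpha^{-2})$ then lies in $[\frac{2\pi}3,\frac{4\pi}3]$. Hence

$$\frac d{ds}\log|R_N(w)|\le\log2-\frac t4\min(|w|,\alpha)^2 .$$

It follows that, for every $\Lambda$, $|R_N(w)|\le C_\Lambda e^{-\Lambda|w|}$ on the wedge for all large $N$.

We now apply dominated convergence. By Proposition 4.1 and (11),

$$(w-z)\,\kappa_N(w,z)R_N(w)R_N(z)\longrightarrow\frac{w-z}{w+z}\,g(w)g(z),$$

with $g_k$ in place of $g$ at an atom. In the limit, the factor $e^{tw^3/3}$ lets us straighten the wedge again. Thus $K^N\to\mathcal K$ locally uniformly, and (P) proves the theorem for $b\notin\mathbb Z$.

Existence for $b\in\mathbb Z$, and continuity in $A$, follow from Lemma 2.1(1) and (P).

For $A=+\infty$, shift the points of $\mathcal P_{A,t}$ by $2\log b$. This multiplies $G(w)$ in (2) by $b^{2w}$. The ratio $|\Gamma(u+is)|/\Gamma(u)$ increases with $u>0$, so on $\operatorname{Re}w=\frac14$ and for $b\ge1$,

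$$\Big|b^{2w}\frac{\Gamma(b-w)}{\Gamma(b+w)}\Big|\le b^{1/2}\,\frac{\Gamma(b-\frac14)}{\Gamma(b+\frac14)}\le C. \tag{14}$$

The quantity inside the modulus tends to $1$ as $b\to\infty$. The kernels therefore converge locally uniformly, and (P) applies once more. ∎

## 5 From the point process to the KPZ partition function

We prove Theorem 2.3. By Lemma 2.1(2), the series in (7) converges almost surely, and the series in (3) converges absolutely. Averaging first over the $\eta_i$, we find

$$\mathbb E\exp\Big(-\varsigma\sum_i\eta_ie^{a_i}\Big)=\mathbb E\prod_i\Big(1-\frac{\varsigma}{\varsigma+e^{-a_i}}\Big),$$

which expands into the right side of (3). It remains to prove (3) for every real $b$.

### 5.1 The unbound phase

For $b>0$, the equivalence of (3) with Theorem 1.1 is known [12, §7.3]. We recall the argument. For antisymmetric $S$,

$$\operatorname{Pf}\Big[\iint S(w,z)f_k(w)f_l(z)\,dw\,dz\Big]_{k,l\le2n}=\int\operatorname{Pf}[S(v_k,v_l)]\prod_{k=1}^{2n}f_k(v_k)\,dv_k .$$

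Apply this to the $n$-th terms of both series, and integrate over the $r_p$. Each pair $(w,z)=(v_{2p-1},v_{2p})$ acquires the factor

$$\frac{\cos\pi w\,\sin\pi z}{\sin\pi(w+z)}\,\varsigma^{w+z}\ \text{ in (3)},\qquad \frac z{w+z}\,\varsigma^{w+z}\ \text{ in Theorem 1.1}.$$

The antisymmetric parts of the two fractions are $-\frac12\frac{\sin\pi(w-z)}{\sin\pi(w+z)}$ and $-\frac12\frac{w-z}{w+z}$. After averaging over permutations of the $v_k$, both $n$-th terms become

$$\frac1{(2n)!}\int\operatorname{Pf}\Big[\frac{v_k-v_l}{v_k+v_l}\Big]\operatorname{Pf}\Big[\frac{\sin\pi(v_k-v_l)}{\sin\pi(v_k+v_l)}\Big]\prod_{k=1}^{2n}G(v_k)\,\varsigma^{v_k}\,dv_k .$$

This proves (3) for $b>0$.

### 5.2 Extension to all real $A$

The right side of (3) is entire in $b$, by Lemma 2.1. It suffices to show that the left side also extends to an entire function. (A continuation of Theorem 1.1 is given in [12, Theorem 7.3]; we do not use it.)

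Let $W$ be a Brownian motion with drift $-b$ under $\mathbb P_b$, and fix $x\in(0,1]$. Let $xY_j$ be the value at $(x,t)$ of the Dirichlet solution of (1) with initial data $e^{W(y)}\mathbf 1_{y\le j}$. The equation is linear and preserves positivity, so $0=Y_0\le Y_1\le\cdots$. With $p_t$ the Dirichlet heat kernel,

$$\mathbb E[Y_{j+1}-Y_j\mid W]=\int_j^{j+1}\frac{p_t(x,y)}x\,e^{W(y)}dy,\qquad \frac{p_t(x,y)}x\le Ce^{-y^2/8t}.$$

In particular $Y_j$ increases to $Y=Z_{\rm Br}(x,t)/x$.

The variables $Y_j$ and $Y_{j+1}$ depend on $W$ only through its restriction to $[0,j+1]$. The Cameron-Martin formula therefore gives, for $u>0$,

$$\mathbb E_b\,e^{-uY}=1+\sum_{j\ge0}\mathbb E_0\Big[\big(e^{-uY_{j+1}}-e^{-uY_j}\big)\,e^{-bW(j+1)-b^2(j+1)/2}\Big].$$

The difference in parentheses is at most $u(Y_{j+1}-Y_j)$ in absolute value. For $b$ in a compact subset of $\mathbb C$, the $j$-th term is thus bounded by $Ce^{Cj-j^2/8t}$, uniformly in $x$. So the right side is entire in $b$, and locally bounded uniformly in $x$.

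By Theorem 1.2, it converges for real $b$ to $\mathbb E\,e^{-uZ(0,t)}$ as $x\to0$. Vitali's theorem shows that this limit is entire. This proves (7).

### 5.3 The hard wall

By (14) and Hadamard's inequality, the correlation functions of the shifted processes are bounded by $C^nn^{n/2}\prod_pe^{-r_p/2}$, uniformly in $b\ge1$. The same bound holds for $\mathcal P_{\infty,t}$, so its series converges almost surely. Replace $\varsigma$ by $b^2\varsigma$ in (3) and let $b\to\infty$. Dominated convergence gives the convergence of Laplace transforms, which completes the proof of Theorem 2.3. ∎

## 6 Large time limit of the point process

We prove Theorem 2.4. We find the local limits near each outlier and near the edge, and then show that there are no other points in between. Write $g(w)=\gamma(w)e^{tw^3/3}$ and $g_k=\gamma_ke^{tw_k^3/3}$, where $\gamma$ and $\gamma_k$ do not depend on $t$.

### 6.1 The outliers

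For $k<L$, the $k$-th window consists of the points $r=\nu_k^2t+\sqrt{2\nu_kt}\,x$, with $x$ in a compact set. In that window, multiply the first component of the kernel by $\lambda=e^{t\nu_k^3/3-\nu_kr}$ and the second by $\sqrt{2\nu_kt}/\lambda$. This produces the correlation kernel in the variable $x$.

In $\ell_1$, take $\delta$ smaller than all the $\nu_j$ and all the positive $w_j$. An atom or a line at $\operatorname{Re}w=-\nu$ then carries the exponential factor

$$\exp\Big(-\frac t3(\nu-\nu_k)^2(\nu+2\nu_k)+O(\sqrt t)\Big).$$

So every contribution is exponentially small except the atom at $-\nu_k$, whose weight is exactly $-\gamma_k$.

In $\ell_2$, take the line $z=\nu_k+iu/\sqrt{2\nu_kt}$. The exponential factor has modulus $e^{-u^2/2}$ and converges to $e^{-u^2/2-ixu}$. The functional therefore converges to $F\mapsto\varphi(x)\,(\gamma F)(\nu_k)$, where $\varphi$ is the standard Gaussian density.

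Consider the rescaled kernel between windows $k$ and $l$. Its $11$ entry has a finite limit. Its $22$ entry tends to $0$, because $\gamma(\nu_l)=0$. By Lemma 2.1(3), its $12$ entry tends to

$$\gamma_k\,\varphi(x')\lim_{z\to\nu_l}\frac{z+\nu_k}{z-\nu_k}\,\gamma(z)=\delta_{kl}\,\varphi(x').$$

The correlation functions thus converge to $\det[\delta_{k_pk_q}\varphi(x_q)]$. These describe exactly one point in each window, at independent Gaussian positions. By (P), applied on $L$ copies of $\mathbb R$, the processes in the windows converge jointly to this limit.

### 6.2 The edge

Take $r=t^{1/3}x$ and $\delta=t^{-1/3}$. Rescale $w,z$ by $t^{-1/3}$, and multiply the second component by $t^{1/3}$. An atom at $-\nu_k$ carries the factor $e^{-t\nu_k^3/3+O(t^{1/3})}$ and is negligible.

If $b\notin\{0,-1,\dots\}$, the remaining double integral is equivalent to (2), and $G(w)e^{-tw^3/3}\sim1/2w$ as $w\to0$.

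If $b=-L$, we use (4) instead. Then $\gamma(w)\to(-1)^L/2$ and $\chi_1(w)\sim1/w$ as $w\to0$. There is also an atom at $0$, with $g_L=(-1)^L$. The sign $(-1)^L$ occurs twice and cancels.

In both cases, dominated convergence gives a limiting kernel of the form (4), with

$$\ell_1[F]=\int_{1+i\mathbb R}\frac{e^{w^3/3}}{2w}F\,dw-\iota F(0),\qquad \ell_2[F]=\int_{1+i\mathbb R}\frac{e^{w^3/3}}2F\,dw .$$

Here $\iota=0$ in the first case and $\iota=1$ in the second. Call this kernel $K^{(\iota)}$. By (P), the edge process converges to the process with kernel $K^{(\iota)}$.

The kernel $K^{(0)}$ is the GSE kernel, whose gap probability on $(s,\infty)$ is $F_4(s)$ [22, Lemma 2.7].

To identify the gap probability of $K^{(1)}$, take $A=-\frac12$ and $\varsigma=e^{-st^{1/3}}$ in (3). The rescaled correlation functions are bounded by $C^nn^{n/2}\prod_p(e^{-x_p}+e^{-2x_p})$. For $t\ge27$, each factor $\varsigma/(\varsigma+e^{-r_p})$ is at most $\min(1,e^{3(x_p-s)})$. So the right side of (3) tends to $\operatorname{Pf}(J-K^{(1)})_{L^2(s,\infty)}$. The left side tends to $F_1(s)$, because $t^{-1/3}H(t)$ converges to the GOE law at $A=-\frac12$ [8, 9, 12].

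### 6.3 Counting the points

Place the $z$-line to the right of all the $\nu_k$. Integrating $\mathcal K_{12}(r,r)$ then gives

$$\mathbb E\,\#\{i:a_i>\sigma\}=\ell_1^{(w)}\ell_2^{(z)}\Big[\frac{w-z}{(w+z)^2}\,e^{-\sigma(w+z)}\Big].$$

Move the $z$-line back to $t^{-1/3}+i\mathbb R$. The atom $w=-\nu_k$ meets a simple pole at $z=\nu_k$, with residue $2\nu_kg_kg'(\nu_k)=1$. For $\sigma=st^{1/3}$, the remaining integrals are treated as in Section 6.2. We obtain

$$\mathbb E\,\#\{i:a_i>st^{1/3}\}\longrightarrow L+\int_s^\infty K_{12}^{(\iota)}(x,x)\,dx .$$

Now count only the points in the $L$ windows $|x|\le\Lambda$ and in the edge interval $(st^{1/3},\Lambda t^{1/3}]$. By Sections 6.1 and 6.2, their expected number has the same limit when $t\to\infty$ and then $\Lambda\to\infty$. The expected number of all other points above $st^{1/3}$ therefore tends to $0$.

Consequently, with probability tending to one, $a_1,\dots,a_L$ are the points of the $L$ windows, and $a_{L+1}\le st^{1/3}$ exactly when the edge interval is empty. Theorem 2.4 follows. ∎

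## 7 Conclusion

The finite-time kernel of [11] is the correlation kernel of a genuine point process, and it remains one when continued into the bound phase. For $A+\frac12\notin\mathbb Z$, its points are the positive charges at the edge of the gas (5). The partition function at the wall is, in law, a sum of independent exponentials weighted by these points. Kardar's transition corresponds to the expulsion of the first charge, and the GSE/GOE/Gaussian pattern repeats for each following one.

We have not proved convergence of the gas itself when $A+\frac12\in\mathbb Z$; there the process was obtained by continuity. Since (7) is only an identity in law, two further questions remain. One is whether $a_2,a_3,\dots$ are observables of the polymer. The other is whether the two species describe a natural coupling of the walls $A$ and $-A$.

## A Continuation and bounds for the kernel

We prove Lemma 2.1.

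**(1)** The cubic exponential gives Gaussian decay on every vertical line in $\mathbb H$. For fixed lines, each term of (4) is holomorphic in $b$ as long as the lines avoid $b+\mathbb Z$. There are three kinds of terms.

- For two lines, $\operatorname{Re}(w+z)>0$ and there is no singularity.
- For a line and an atom $w_j$, the factor $1/\Gamma(b+w)$ in $g$ cancels the pole at $w=-w_j$.
- For two atoms with $j<k$, the denominator $2b+j+k$ is a factor of $(2b+k)_k$. The terms with $j=k$ vanish.

Suppose $2b\notin\mathbb Z$. The poles of $\chi_1$ at $b-1,b-2,\dots$ are cancelled by $1/\Gamma(1-b+w)$. So the only poles met when a line moves in $\mathbb H$ are the $w_k$, in the first component. Their residues are compensated by the change in the set of atoms. Independence of the lines follows for these $b$, and then for all $b$ by continuity. The local definitions therefore glue to an entire function of $b$, continuous in $(b,r,r')$.

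**(2)** Choose $\delta\in(0,\frac12)$ outside $\operatorname{Re}b_0+\mathbb Z$, and choose $\Lambda>|b_0|$. Use the line $\delta+i\mathbb R$ in $\ell_1$. In $\ell_2$, use the same line when the corresponding variable $r$ is negative, and the line $\Lambda+1+i\mathbb R$ otherwise. Near $b_0$ this gives $|\mathcal K_{ij}(r,r')|\le Cu_i(r)u_j(r')$, with

$$u_1(r)=\max(e^{-\delta r},e^{\Lambda r}),\qquad u_2(r)=\min(e^{-\delta r},e^{-(\Lambda+1)r}).$$

Since $u_1u_2=\min(e^{-2\delta r},e^{-r})$, Hadamard's inequality gives the bound.

**(3)** Here $b+\nu=-k$, so $1/\Gamma(b+w)$ has a simple zero at $\nu$, with derivative $(-1)^kk!$. Therefore

$$g'(\nu)=\frac{(-1)^kk!\,\Gamma(2\nu)}{\Gamma(2\nu+k+1)}\,e^{t\nu^3/3},\qquad g_k=\frac{(-1)^k\,\Gamma(2\nu+k+1)}{k!\,\Gamma(2\nu+1)}\,e^{-t\nu^3/3}.$$

Their product is $1/2\nu$. ∎

## References

[1] M. Kardar, G. Parisi, Y.-C. Zhang, *Dynamic scaling of growing interfaces*, Phys. Rev. Lett. 56, 889 (1986).

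[2] G. Amir, I. Corwin, J. Quastel, Comm. Pure Appl. Math. 64, 466 (2011); T. Sasamoto, H. Spohn, Phys. Rev. Lett. 104, 230602 (2010); P. Calabrese, P. Le Doussal, A. Rosso, EPL 90, 20002 (2010); V. Dotsenko, EPL 90, 20003 (2010).

[3] A. Borodin, V. Gorin, *Moments match between the KPZ equation and the Airy point process*, SIGMA 12, 102 (2016).

[4] V. Gorin, S. Sodin, *The KPZ equation and moments of random matrices*, J. Math. Phys. Anal. Geom. 14, 286 (2018).

[5] M. Kardar, *Depinning by quenched randomness*, Phys. Rev. Lett. 55, 2235 (1985).

[6] T. Gueudré, P. Le Doussal, *Directed polymer near a hard wall and KPZ equation in the half-space*, EPL 100, 26006 (2012).

[7] A. Borodin, A. Bufetov, I. Corwin, *Directed random polymers via nested contour integrals*, arXiv:1511.07324.

[8] G. Barraquand, A. Borodin, I. Corwin, M. Wheeler, *Stochastic six-vertex model in a half-quadrant and half-line open asymmetric simple exclusion process*, Duke Math. J. 167, 2457 (2018).

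[9] S. Parekh, *The KPZ limit of ASEP with boundary*, Comm. Math. Phys. 365, 569 (2019).

[10] A. Krajenbrink, P. Le Doussal, *Large fluctuations of the KPZ equation in a half-space*, arXiv:1804.08800.

[11] A. Krajenbrink, P. Le Doussal, *Replica Bethe Ansatz solution to the Kardar-Parisi-Zhang equation on the half-line*, arXiv:1905.05718.

[12] T. Imamura, M. Mucciconi, T. Sasamoto, *Solvable models in the KPZ class: approach through periodic and free boundary Schur measures*, arXiv:2204.08420.

[13] S. Parekh, *Positive random walks and an identity for half-space SPDEs*, arXiv:1901.09449.

[14] T. Imamura, T. Sasamoto, *Determinantal structures in the O'Connell-Yor directed random polymer model*, arXiv:1506.05548.

[15] M. Cafasso, T. Claeys, *Biorthogonal measures, polymer partition functions, and random matrices*, arXiv:2401.10130.

[16] N. G. de Bruijn, *On some multiple integrals involving determinants*, J. Indian Math. Soc. 19, 133 (1955).

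[17] C. Tracy, H. Widom, J. Stat. Phys. 92, 809 (1998); E. Rains, *Correlation functions for symmetrized increasing subsequences*, arXiv:math/0006097.

[18] M. Gaudin, *L'isotherme critique d'un plasma sur réseau*, J. Physique 46, 1027 (1985).

[19] J. Garnett, *Bounded Analytic Functions*, Academic Press (1981), Chapter II.

[20] V. B. Uvarov, USSR Comput. Math. Math. Phys. 9, no. 6, 25 (1969).

[21] S. Coleman, *More about the massive Schwinger model*, Ann. Phys. 101, 239 (1976); M. Aizenman, J. Fröhlich, *States of one-dimensional Coulomb systems as simple examples of θ vacua and confinement*, J. Stat. Phys. 26, 347 (1981).

[22] J. Baik, G. Barraquand, I. Corwin, T. Suidan, *Pfaffian Schur processes and last passage percolation in a half-quadrant*, arXiv:1606.00525.
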